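\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[One non-zero-sum edge on a path of qubits]{Semidefinite network games: one non-zero-sum edge on a path of qubits is PPAD-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ickstadt, Theobald, Tsigaridas and Varvitsiotis showed that the Nash equilibria of zero-sum semidefinite network games can be computed by semidefinite programming. We show that there is very little room to relax the zero-sum assumption, even for the smallest players on the simplest network. Computing an $\eps$-Nash equilibrium, with $\eps$ given in binary, is PPAD-complete when the network is a path, every player chooses a $2\times2$ density matrix, all edges but one are zero-sum, and the sum of the payoffs has rank at most two. The corresponding classical games, with two actions per player, are solvable in polynomial time. The rank bound is sharp: if the sum of the payoffs is given as a single product, an $\eps$-Nash equilibrium can be found in polynomial time on every network and in every dimension. The proof rests on a PPAD-hardness result for planar vector fields given by sparse trigonometric polynomials.
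\end{abstract}

\maketitle

\section{Introduction}

In a polymatrix game, each node of a graph uses one mixed strategy in separate bimatrix games against all its neighbors. Finding a Nash equilibrium is PPAD-complete in general \cite{dgp}, but it becomes easy under either of two restrictions.

The first restriction concerns the payoffs. If they add up to zero, linear programming finds an equilibrium \cite{ccdp}. For two players, Kannan and Theobald \cite{kt} measure the distance from this case by the rank of the sum of the payoff matrices. Rank one is solvable in polynomial time \cite{agmss}. Mehta \cite{mehta} proved that rank three is PPAD-hard, and hardness for rank two has been announced by Chen and Paparas (see \cite{agmss}). These lower bounds use unboundedly many actions.

The second restriction concerns the graph and the size of the players. Elkind, Goldberg and Goldberg \cite{egg} solve all two-action games on paths in polynomial time. On the other side, Deligkas, Fearnley and Savani \cite{dfs} prove PPAD-hardness on trees with twenty actions and on paths with four hundred actions, with no restriction on the edge games.

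Ickstadt, Theobald, Tsigaridas and Varvitsiotis \cite{ittv} introduced \emph{semidefinite network games}, in which density matrices replace mixed strategies. They solve the zero-sum case by a semidefinite program and describe the general case by a complementarity problem. See also \cite{lpsv} for learning dynamics and \cite{ittv2} for path following. Approximate equilibria of general quantum games are PPAD-complete \cite{bw}, where hardness is inherited from classical games placed on the diagonal. That embedding gives no lower bound for \emph{qubit} players, who choose $2\times 2$ density matrices, on a path, because their diagonal games are covered by \cite{egg}.

One might therefore expect the algorithm of \cite{ittv} to extend at least to paths of qubits with a few non-zero-sum edges. We prove that one such edge already makes the problem hard. The table shows the complexity of finding an $\eps$-Nash equilibrium on a path. Here and throughout, $\eps$ is given in binary.

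\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Each player has & Zero-sum & One non-zero-sum edge\\
\hline
Two actions & Polynomial \cite{ccdp} & Polynomial \cite{egg}\\
\hline
One qubit & Polynomial \cite{ittv} & PPAD-complete (Theorem~\ref{th:main})\\
\hline
\end{tabular}
\end{table}

Our results are the following.
\begin{enumerate}
\item Finding an $\eps$-Nash equilibrium is PPAD-complete for games on a path of qubits in which all edges but one are zero-sum and the total payoff has rank at most two (Theorem~\ref{th:main}).
\item If the total payoff is given in rank-one form, an $\eps$-Nash equilibrium can be found in polynomial time, for all graphs and dimensions (Proposition~\ref{pr:rankone}). This is a short adaptation of the binary search in \cite{agmss}.
\item It is PPAD-hard to solve approximately a variational inequality on the unit disk whose vector field is an explicit sum of sine waves, with all data and the tolerance in binary (Theorem~\ref{th:trig}).
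\end{enumerate}

As in \cite{mehta,dfs}, we reduce from a planar fixed point problem, and as in \cite{dfs} we run a computation along the path. Two obstacles are specific to our setting. A qubit has only three real parameters, and we spend one of them on nonlinearity, so the two coordinates of a point leave no working memory. The third result removes this obstacle, because a sine wave can be computed and uncomputed in place. Moreover, a zero-sum edge transmits forces in both directions, so every nonlinear gate reacts on its input far more strongly than the signal it carries. We cancel this reaction by an exact identity between square roots, which the curvature of the set of density matrices lets us approximate.

\section{Preliminaries}

\subsection{Qubits}
A density matrix is a positive semidefinite Hermitian matrix of trace one. With the Pauli matrices $\sigma_1,\sigma_2,\sigma_3$, the $2\times2$ density matrices are
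\[
X=\tfrac12\big(I+\xi^{(1)}\sigma_1+\xi^{(2)}\sigma_2+\xi^{(3)}\sigma_3\big),\qquad \xi\in\R^3,\ |\xi|\le1 .
\]
We call $\xi$ the \emph{Bloch vector} of $X$. Superscripts in parentheses denote coordinates, and $|\cdot|$ is the Euclidean norm. The functions $\langle R,X\otimes X'\rangle=\tr(R(X\otimes X'))$ with $R$ Hermitian are exactly the real functions that are affine in each of the two Bloch vectors. Rational coefficients correspond to entries of $R$ in $\Q(i)$.

\subsection{The class PPAD}
An instance of \textsc{End-of-Line} consists of Boolean circuits $S,P:\{0,1\}^n\to\{0,1\}^n$ with $P(0)=0\ne S(0)$. A solution is a string $v$ with $P(S(v))\neq v$, or a string $v\ne0$ with $S(P(v))\ne v$. The class PPAD consists of the search problems that reduce to this one \cite{pap,dgp}. We may assume that $0$ is not a solution.

For membership we use the following fact \cite{pap,ey}. Suppose that each instance defines a self-map $f$ of a cube that is computable in polynomial time at rational points and has a Lipschitz constant of polynomial bit size. Then finding $x$ with $|f(x)-x|\le\theta$, for $\theta$ in binary, is in PPAD.

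\subsection{Sizes and perturbations}
A quantity is \emph{moderate} if its absolute value is at most $2^{q(s)}$, where $s$ is the bit size of the data fixed so far and $q$ is a polynomial independent of the instance. The letter $C$ denotes moderate bounds, which may change from line to line. A \emph{sufficiently small} or \emph{sufficiently large} parameter is $2^{-q(s)}$ or $2^{q(s)}$ for a suitable $q$. Parameters of the same kind are chosen simultaneously, and the reduction has a constant number of rounds of such choices. Hence all its data have polynomial bit size.

\begin{lemma}\label{le:perturb}
Let $z_j=f_j(z_{j-1})$ and $\tilde z_j=\tilde f_j(\tilde z_{j-1})$ for $1\le j\le m$, with $\tilde z_0=z_0$. Let $K\ge2$ and $\theta\le K^{-m-1}$. Assume that, on the ball of radius $1/K$ around $z_{j-1}$, the first two derivatives of $f_j$ have norm at most $K$ and $|\tilde f_j-f_j|\le\theta$. Then $|\tilde z_j-z_j|\le K^j\theta$.

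If also $\|D\tilde f_j-Df_j\|\le\theta$ on these balls, then the derivatives of $f_j\circ\dots\circ f_1$ and $\tilde f_j\circ\dots\circ\tilde f_1$ at $z_0$ differ by at most $(2K)^{3m}\theta$.
\end{lemma}

\begin{proof}
The first claim follows from $|\tilde z_j-z_j|\le K|\tilde z_{j-1}-z_{j-1}|+\theta$. In the chain rule, corresponding factors then have norm at most $2K$ and differ by at most $2K^m\theta$. Exchanging them one at a time gives the second claim.
\end{proof}

\section{The Model}

\subsection{Semidefinite network games and their rank}
We use the model of \cite{ittv}. The players are the nodes of a graph $([N],E)$, and player $i$ chooses a density matrix $X_i$ of a prescribed order. An edge $\{i,j\}$ pays $\langle R_{ij},X_i\otimes X_j\rangle$ to $i$ and $\langle R_{ji},X_i\otimes X_j\rangle$ to $j$, where $R_{ij}$ and $R_{ji}$ are Hermitian with entries in $\Q(i)$. The edge is \emph{zero-sum} if $R_{ij}+R_{ji}=0$. The payoff $p_i(X)$ is the sum of the payments to $i$. A profile $X$ is an \emph{$\eps$-Nash equilibrium} if the gain
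\[
e_i(X)=\max_{Y_i}p_i(Y_i,X_{-i})-p_i(X)
\]
is at most $\eps$ for every $i$. The computational problem asks for such a profile with entries in $\Q(i)$.

Following \cite{kt}, we say that a game has \emph{rank at most $r$} if its total payoff $\sum_ip_i(X)$ is a sum of $r$ products $\langle A,X_j\rangle\langle B,X_k\rangle$ with $\{j,k\}\in E$ and $A,B$ Hermitian. The games of rank zero are the zero-sum games of \cite{ittv}.

\begin{theorem}\label{th:main}
Finding an $\eps$-Nash equilibrium, with $\eps>0$ given in binary, is PPAD-complete for the semidefinite network games that satisfy all of the following conditions: the graph is a path, every player is a qubit, all edges but one are zero-sum, and the rank is at most two.
\end{theorem}

The proof occupies Sections~\ref{se:trig}--\ref{se:main}. First we show that the rank cannot be lowered, unless all of PPAD is solvable in polynomial time.

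\subsection{Games of rank one}

\begin{proposition}\label{pr:rankone}
Suppose that a semidefinite network game is given together with a representation $\sum_ip_i(X)=\langle A,X_j\rangle\langle B,X_k\rangle$ over $\Q(i)$, where $\{j,k\}\in E$. Then an $\eps$-Nash equilibrium can be computed in time polynomial in the input size and $\log(1/\eps)$.
\end{proposition}

\begin{proof}
Write $a(X)=\langle A,X_j\rangle$ and $b(X)=\langle B,X_k\rangle$, and let $K\ge1$ bound $|a|$ and $|b|$. For $|t|\le K$, replace $p_j$ by $p_j-ab+ta$ and $p_k$ by $p_k-ta$. This gives a zero-sum game. Let $e^t(X)$ be the sum of the gains in it. Since $e^t$ equals the sum of the best response values, it is convex in $X$. Moreover, $|e^t-e^{t'}|\le2K|t-t'|$, and if $t=b(X)$, then $e^t(X)$ is the sum of the gains in the original game.

The semidefinite program of \cite[Theorem~4.5]{ittv} minimizes $e^t$ over all profiles, and its value is zero. So for rational $t$ the ellipsoid method \cite{gls} finds in polynomial time a profile $X(t)$ with $e^t(X(t))\le\eps/2$. Put $d(t)=b(X(t))-t$. As $d(-K)\ge0\ge d(K)$, bisection finds $t,t'$ with $|t-t'|\le\eps/(4K)$ and $d(t)\ge0\ge d(t')$. Choose $\lambda\in[0,1]$ with $\lambda d(t)+(1-\lambda)d(t')=0$, and let $X=\lambda X(t)+(1-\lambda)X(t')$. Then $t^*=b(X)$ lies between $t$ and $t'$. Convexity gives $e^{t^*}(X)\le\eps/2+2K|t-t'|\le\eps$.
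\end{proof}

\section{Zeros of sparse trigonometric fields}\label{se:trig}

A \emph{sparse trigonometric field} is a map
\begin{equation}\label{eq:field}
F:\R^2\to\R^2,\qquad F(u)=\sum_{j}c_j\sin\ell_j(u),
\end{equation}
given by the list of its terms. Here $c_j\in\Q^2$, and $\ell_j$ is a rational affine function whose gradient $\omega_j$ has two nonzero coordinates. For any field $F$ and $|u|\le1$, put
\[
\gap_F(u)=\max_{|u'|\le1}\langle F(u),u-u'\rangle=\langle F(u),u\rangle+|F(u)| .
\]

\begin{theorem}\label{th:trig}
From an instance of \textsc{End-of-Line} one can compute in polynomial time a sparse trigonometric field $F$ and a rational $\eps_0>0$ such that every rational $u$ with $|u|\le1$ and $\gap_F(u)\le\eps_0$ yields a solution of the instance in polynomial time.
\end{theorem}

We draw the lines of the instance with horizontal and vertical segments, as Chen and Deng do \cite{cd}, and we encode bits by divisibility by primes, as Plaisted does \cite{plaisted}. The horizontal and the vertical segments are represented by two complex-valued functions. Multiplying them makes crossing gadgets unnecessary.

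\subsection{A low-degree form of End-of-Line}
The next lemma is an application of reversible computation \cite{bennett}. A similar local form of \textsc{End-of-Line} appears in \cite{rubinstein}.

\begin{lemma}\label{le:local}
From an instance of \textsc{End-of-Line} one can compute in polynomial time multilinear maps $S^+,S^-:\R^m\to\R^m$ and $\chi:\R^m\to\R$ of degree at most four with integer coefficients, and an element $z^*$ of $V=\{z\in\{0,1\}^m:\chi(z)=0\}$, with the following properties.
\begin{enumerate}
\item[(a)] $\chi\ge0$ on $[0,1]^m$.
\item[(b)] $S^+$ and $S^-$ are mutually inverse permutations, without fixed points, of a set $\Omega$ with $V\subseteq\Omega\subseteq\{0,1\}^m$.
\item[(c)] $S^-z^*\notin V$. Every other $z\in V$ with $S^-z\notin V$, and every $z\in V$ with $S^+z\notin V$, yields a solution in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $O=\{v:P(S(v))=v\}$ and $I=\{w:S(P(w))=w\}$. Then $S:O\to I$ is a bijection with inverse $P$. We have $0\in O\setminus I$, and all other elements of the symmetric difference of $O$ and $I$ are solutions.

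Let $\alpha(v)$ list all gate values of a circuit of fan-in at most two that computes $S(v)$ and a flag for $v\in O$. Let $\beta(w)$ do the same for $P(w)$ and a flag for $w\in I$. For $v\in O$ and $w=S(v)$, transform four registers as follows:
\begin{align*}
(v,\alpha(v),v,\beta(v))&\to(v,\alpha(v),0,0)\to(v,\alpha(v),w,\beta(w))\\
&\to(0,0,w,\beta(w))\to(w,\alpha(w),w,\beta(w)).
\end{align*}
Gate values are written in topological order and erased in the reverse order. The string $w$ is copied from $\alpha(v)$, and in the third phase $v$ is erased using its copy in $\beta(w)$. In this way the transformation is a fixed sequence of steps $g_1,\dots,g_T$, with $T\ge2$. Each step adds to one bit, modulo two, a function of at most two other bits. So it is an involution on all register contents and has degree at most three.

Let $V_t$ be the set of contents after $t$ steps, as $v$ ranges over $O$. In the first two phases, $V_t$ is described as follows: the first register is free, every other bit is a prescribed function of at most two bits determined before it, and the flag for $O$ is set. In the last two phases the same holds for the third register and the flag for $I$. Thus $V_t$ is defined by polynomially many constraints on at most three bits each. Let $\chi_t(y)$ count the constraints violated by the contents $y$.

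Add clock bits $c_0,\dots,c_{T-1}$, and let $\Omega$ consist of the strings with exactly one clock bit set. Write its elements as pairs $(t,y)$. Put $S^+(t,y)=(t+1\bmod T,\,g_{t+1}(y))$ and let $S^-$ be the inverse. The register part of $S^+$ is $\sum_tc_tg_{t+1}(y)$, which has degree at most four, and similarly for $S^-$. Let $\chi$ be the multilinear polynomial that agrees on $\{0,1\}^m$ with
\[
\Big(\sum_tc_t-1\Big)^2+\sum_tc_t\chi_t(y).
\]
Then (a) and (b) hold, and $V=\{(t,y):y\in V_t,\ 0\le t<T\}$.

If $z\in V$ and $S^+z\notin V$, then $S^+z$ has clock value $0$ and encodes an element of $I\setminus O$. If $z\in V$, then $S^-z\notin V$ exactly when $z$ has clock value $0$ and encodes an element of $O\setminus I$. This gives (c), with $z^*$ encoding $0$.
\end{proof}

\subsection{The planar field}
Let $q_1,\dots,q_m$ be the first $m$ primes and $Q$ their product. Define
\[
\kappa(z)=\sum_{j=1}^m(1-z_j)\frac{Q}{q_j},\qquad
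b_j(x)=\Big|\frac1{q_j}\sum_{k=0}^{q_j-1}\exp(2\pi ikx/q_j)\Big|^2\in[0,1].
\]
At an integer $x$, the value $b_j(x)$ is $1$ if $q_j$ divides $x$ and $0$ otherwise. In both cases $b_j'(x)=0$. With $b=(b_1,\dots,b_m)$ we get $b(\kappa(z))=z$ for $z\in\{0,1\}^m$. Put
\begin{gather*}
r(x)=\kappa(b(x)),\qquad r^\pm(x)=\kappa(S^\pm b(x)),\\
U(x)=\sin^2(\pi x)+\chi(b(x))+(x-r(x))^2 .
\end{gather*}
These functions take integer values at integers, where $r$ and $r^\pm$ have derivative zero. The function $U$ is nonnegative and its zero set is $\kappa(V)$. Let $K\ge1$ be a moderate integer that bounds $r$, $r^\pm$ and their derivatives on $\R$. For a sufficiently large integer $L$, define
\[
f^\pm(x,y)=(x-r(y))(x-r^\pm(y))+L\,U(y)+i\,\frac{\sin2\pi y}{2\pi}\,(r(y)-r^\pm(y)).
\]
We identify $(x,y)$ with $w=x+iy$.

\begin{lemma}\label{le:dipole}
Each of the two functions $f=f^\pm$ has the following properties.
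\begin{enumerate}
\item[(a)] Its zeros are the points $(\kappa(z),\kappa(z))$ and $(\kappa(S^\pm z),\kappa(z))$ with $z\in V$. If $|f(w)|\le\theta\le1$, then $w$ is within $C\theta$ of a zero.
\item[(b)] Let $d=\kappa(S^\pm z)-\kappa(z)\neq0$. In terms of the complex displacement $\zeta$, the linear part of $f$ is $-d\zeta$ at the first of these zeros and $d\bar\zeta$ at the second.
\item[(c)] If $|w|\ge20K$, then $\re f(w)\ge80K^2$ and $|\im f(w)|\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The listed points are zeros. Suppose that $|f(x,y)|\le\theta\le1$. The first summand of $f$ lies in $[-K^2,1]$, so $|x|\le K+1$ and $U(y)\le(K^2+1)/L$. Hence $|y|\le K+1$, and $y$ is within $((K^2+1)/L)^{1/2}$ of an integer $k$. The Lipschitz constant of $U$ on $[-K-2,K+2]$ is moderate and independent of $L$. By the choice of $L$ we get $|y-k|\le1/(4K)$ and $U(k)<1$. Thus $U(k)=0$, and $k=\kappa(z)$ for some $z\in V$.

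It follows that $|r(y)-r^\pm(y)|\ge|d|-\frac12\ge\frac12$. The imaginary part of $f$ now shows $|y-k|\le\pi\theta$. Therefore $|(x-k)(x-k-d)|=|f(x,k)|\le C\theta$. One of the two factors has absolute value at least $\frac12$, which proves (a).

(b) At $k=\kappa(z)$, the derivatives of $r$, $r^\pm$ and $U$ vanish. So $\partial_yf=-id$ at both zeros, while $\partial_xf$ equals $-d$ at the first and $d$ at the second.

(c) If $|x|\ge10K$, the first summand is at least $81K^2$. If $|y|\ge10K$, the second summand is at least $81K^2$, and the first is at least $-K^2$. The bound on the imaginary part is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trig}]
Let $w^*=\kappa(S^-z^*)+i\kappa(z^*)$ and
\[
G(w)=(w-w^*)\,f^-(x,y)\,f^+(y,x).
\]
Exchanging $x$ and $y$ replaces $\zeta$ by $i\bar\zeta$. By Lemma~\ref{le:dipole}, exactly two factors of $G$ vanish at each of the following points:
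\begin{itemize}
\item at $(\kappa(z),\kappa(z))$ with $z\in V$, the second and the third;
\item at $(\kappa(z),\kappa(S^+z))$ with $z,S^+z\in V$, the second and the third;
\item at $w^*$, the first and the second.
\end{itemize}
Call these zeros \emph{paired}. Every other zero is a point $(\kappa(z),\kappa(S^+z))\ne w^*$ with exactly one of $z,S^+z$ in $V$. By Lemma~\ref{le:local}(c), it yields a solution.

At a paired zero $w_0$, one vanishing factor has linear part proportional to $\zeta$ and the other has linear part proportional to $\bar\zeta$. The two coefficients and the value of the remaining factor are nonzero Gaussian integers. Hence
\begin{equation}\label{eq:paired}
\big|G(w_0+\zeta)-c|\zeta|^2\big|\le C|\zeta|^3\qquad(|\zeta|\le1)
\end{equation}
for a Gaussian integer $c\ne0$. Let $B$ be a moderate integer with $|c|<B$ for all paired zeros. For sufficiently small $\rho>0$, put
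\[
F_0=G+\rho(B+i).
\]

We claim that if $|F_0(w)|\le\rho/(4B)$, then $w$ is within $\frac14$ of a zero of $G$ that is not paired. Indeed, $|G(w)|\le3B\rho$, so one factor of $G$ has modulus at most $(3B\rho)^{1/3}$. Thus $w=w_0+\zeta$ with $G(w_0)=0$ and $|\zeta|\le C\rho^{1/3}\le\frac14$. Suppose that $w_0$ is paired. By \eqref{eq:paired}, $G(w)=c'|\zeta|^2$ with $|c'-c|\le1/(4B)$. The number $\im(\bar c(B+i))=\re c-B\im c$ is a nonzero integer, because $0<|c|<B$. Since $|B+i|\le2B$, we obtain
\[
\big|\im\big(\overline{c'}F_0(w)\big)\big|=\rho\,\big|\im\big(\overline{c'}(B+i)\big)\big|\ge\rho/2 .
\]
As $|c'|<2B$, this contradicts $|F_0(w)|\le\rho/(4B)$ and proves the claim.

Next let $|w|\ge20K$. Then $|w^*/w|\le\frac1{10}$, and Lemma~\ref{le:dipole}(c) shows that $G(w)/w$ has modulus at least $5000$ and argument in $[-\frac15,\frac15]$. So $\re(F_0(w)/w)\ge1$. Put $F_1(u)=F_0(40Ku)$. For $\frac12\le|u|\le1$ we get $\gap_{F_1}(u)\ge\langle F_1(u),u\rangle\ge1$. For $|u|\le\frac12$ we have $\gap_{F_1}(u)\ge\frac12|F_1(u)|$. Set $\eps_0=\rho/(24B)$. If $\gap_{F_1}(u)\le3\eps_0$, then the claim applies to $40Ku$, and rounding this point yields a solution.

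It remains to find a sparse trigonometric field $F$ with $|F-F_1|\le\eps_0$ on the unit disk, since then $\gap_{F_1}\le\gap_F+2\eps_0$. The function $F_0$ is a polynomial of bounded degree in $x$, $y$ and the values of $b_j$, $\sin^2(\pi\,\cdot)$ and $\sin(2\pi\,\cdot)$ at $x$ and $y$. Replace the first two of these arguments by $\tau^{-1}\sin\tau x$ and $\tau^{-1}\sin\tau y$, with $\tau$ sufficiently small. Now every argument is a sum of polynomially many exponentials. As the degree is bounded, expanding gives polynomially many terms $a\exp(i\langle\omega,u\rangle)$. Their data are moderate and can be approximated to $k$ bits in time polynomial in $k$ and the input size. Write $a\exp(it)=a\sin(t+\pi/2)+ia\sin t$, and round all data finely to rationals, with nonzero frequency coordinates. This gives $F$.
\end{proof}

\section{Responses of zero-sum paths}\label{se:chains}

A \emph{chain} consists of qubit players $1,\dots,n$ on a path, with the following rational data. Player $i$ has a \emph{position} $x_i\in\R^2$, which is an invertible affine function of $(\xi_i^{(1)},\xi_i^{(2)})$. She receives a private payoff $\lambda_i\xi_i^{(3)}-\langle\mu_i,x_i\rangle$ with $\lambda_i>0$. Each edge carries a zero-sum game that is bilinear in the positions. Player $1$, the \emph{root}, also receives $\langle u,x_1\rangle$, where $u\in\R^2$ is an external \emph{input}. The chain \emph{admits} the pair $(u,v)$ if, for the input $u$, it has an exact Nash equilibrium with $x_1=v$.

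A private payoff can be charged to a neighbor in the chain, whose incentives it does not affect. For $n\ge2$, private payoffs can therefore be regarded as part of the zero-sum edge games. The goal of this section is the following statement.

\begin{theorem}\label{th:chain}
Let $h=\sum_ja_j\cos\ell_j$, with $a_j\in\Q$ and $\ell_j$ as in \eqref{eq:field}, and let $\theta>0$ be rational. There is a moderate $C$ such that, for every rational $0<\delta\le1/C$, one can construct in polynomial time a chain with at least two players and a number $\eps>0$ with the following property. For every input $|u|\le1$, every $\eps$-Nash equilibrium satisfies
\[
|x_1-u-\delta\nabla h(u)|\le\delta\theta .
\]
\end{theorem}

\subsection{Chains and moves}
We first show that it suffices to exhibit one exact equilibrium for each input.

\begin{lemma}\label{le:stable}
If a chain admits $(u,v)$, then every $\eps$-Nash equilibrium for the input $u$ satisfies $|x_1-v|\le C\sqrt\eps$, where $C$ depends only on the chain.
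\end{lemma}

\begin{proof}
Let $\xi^*$ be the exact and $\xi$ the approximate equilibrium. Let $f_i(\xi)\in\R^3$ be the gradient of the payoff of player $i$ with respect to her Bloch vector. Its third coordinate is $\lambda_i>0$. Hence $\xi_i^*=f_i(\xi^*)/|f_i(\xi^*)|$, and
\[
\langle f_i(\xi^*),\xi_i^*-\xi_i\rangle=|f_i(\xi^*)|\,(1-\langle\xi_i^*,\xi_i\rangle)\ge\tfrac12\lambda_i|\xi_i^*-\xi_i|^2 .
\]
Since the edges are zero-sum, the linear part of the affine map $(f_1,\dots,f_n)$ is skew-symmetric. Therefore
\[
\sum_i\langle f_i(\xi^*),\xi_i^*-\xi_i\rangle=\sum_i\langle f_i(\xi),\xi_i^*-\xi_i\rangle\le n\eps ,
\]
and so $|\xi_1^*-\xi_1|^2\le2n\eps/\lambda_1$.
\end{proof}

Let $\be=(1,0)$. A \emph{move} is one of the following maps on $\R^2\times\R^2$:
\begin{align*}
&\text{(I)}&(u,v)&\mapsto(u,\,v+g(u)),\\
&\text{(II)}&(u,v)&\mapsto(u+g(v),\,v),\\
&\text{(III)}&(u,v)&\mapsto(A^{-1}u,\,cA^\top v).
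\end{align*}
Here $A$ is invertible and $c>0$. The map $g$ is either $g(x)=Mx+\mu$ with $M$ symmetric and positive semidefinite, or $g(x)=2\sqrt{x^{(1)}}\,\be+\mu$. All data are rational.

\begin{lemma}\label{le:moves}
Let $T$ be a composition of moves, the first of type {\rm(I)}, and let $B,\theta>0$ be rational. Let $Z$ be the set of those $z\in\R^2$ for which, along the orbit of $(z,0)$, all pairs have norm at most $B$ and all arguments of square roots lie in $[\frac12,5]$. One can construct in polynomial time a chain with at least two players that admits, for every $z\in Z$, a pair $\tilde T(z)$ with $|\tilde T(z)-T(z,0)|\le\theta$, where $\tilde T$ is continuous.
\end{lemma}

\begin{proof}
First we replace the square roots. For $t\in[\frac14,6]$ and a positive integer $J$,
\[
2\sqrt t=2\sqrt{t+4^J}-\int_0^{4^J}(t+a)^{-1/2}\,da .
\]
The first term is within $6\cdot2^{-J}$ of $2^{J+1}$. Split the range of integration into $[0,\frac14]$ and intervals $[2^j,2^{j+1}]$. An interval with midpoint $a_0$ has half-length at most $(t+a_0)/3$. So on it the integrand is within $3^{1-2J}$ of its Taylor polynomial of degree $2J-1$ at $a_0$. The Gauss--Legendre rule with $2J$ nodes has positive weights and is exact on this polynomial. Applying it on each interval gives a total error of at most $6(4/9)^J$. After rounding, we obtain $O(J^2)$ positive rationals $a_k,c_k$ with
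\[
2\sqrt t=2^{J+1}-\sum_kc_k(t+a_k)^{-1/2}+O(2^{-J})\qquad(\tfrac14\le t\le6).
\]
When moves of the same type (I) or (II) are composed, their maps $g$ add up. By Lemma~\ref{le:perturb}, with $J$ polynomially large and at the cost of an error $\theta/2$, we may thus assume that each $g$ has one of the forms
\begin{equation}\label{eq:basic}
g(x)=Mx+\mu,\qquad g(x)=-c\,(x^{(1)}+a)^{-1/2}\,\be\quad(a,c>0).
\end{equation}
The new orbits are moderate, and the second form is evaluated only where $x^{(1)}\ge\frac13$.

Next we attach a new root to a chain. Give her the position $x=\Lambda(\xi^{(1)},\xi^{(2)})$ and the private payoff $\lambda\xi^{(3)}-\langle\mu,x\rangle$, and let her pay $\langle x,x_1\rangle$ to the old root. With $\xi^{(3)}$ chosen optimally, her private payoff is $-\varphi(x)$, where
\[
\varphi(x)=\langle\mu,x\rangle-\lambda\sqrt{1-|\Lambda^{-1}x|^2}
\]
is convex. Suppose that the old chain admits $(u,v)$ and $|\Lambda^{-1}u|<1$. For the input $u'=v+\nabla\varphi(u)$, the position $x=u$ maximizes $\langle u'-v,x\rangle-\varphi(x)$. So the new chain admits
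\begin{equation}\label{eq:prepend}
(v+\nabla\varphi(u),\,u).
\end{equation}
The same holds, with $v=0$ and no payment, when the old chain is empty.

Both forms in \eqref{eq:basic} can be approximated by $\nabla\varphi$. For the first, choose an invertible rational $W$ with $W^\top W$ sufficiently close to $M$, and put $\Lambda^{-1}x=\tau Wx$ and $\lambda=\tau^{-2}$. Then
\[
\nabla\varphi(x)=\mu+(1-\tau^2|Wx|^2)^{-1/2}\,W^\top Wx .
\]
For the second, put $\Lambda^{-1}x=(1-2\tau^2(x^{(1)}+a),\,2\tau^2x^{(2)})$, $\lambda=c/\tau$ and $\mu=0$. Then
\[
\varphi(x)=-2c\sqrt{x^{(1)}+a-\tau^2|x+a\be|^2}.
\]
In both cases, for sufficiently small $\tau$, the function $\varphi$ is defined within distance $\frac1{12}$ of all relevant arguments, and there the terms containing $\tau$ change its gradient by at most $C\tau^2$.

Let $P_g(u,v)=(v+g(u),u)$. A move of type (I) equals $P_0\circ P_g$, and a move of type (II) equals $P_g\circ P_0$. By \eqref{eq:prepend}, each is approximated by attaching two players. A move of type (III) is realized exactly: multiply all payoffs by $c$ and declare $cA^\top x_1$ to be the position of the root, noting that $c\langle u,x_1\rangle=\langle A^{-1}u,cA^\top x_1\rangle$.

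Let $\tilde T(z)$ be the image of $(z,0)$ under the resulting maps \eqref{eq:prepend} and (III). It is continuous in $z$. A second application of Lemma~\ref{le:perturb} bounds the additional error by $\theta/2$.
\end{proof}

\subsection{Programs}
Let
\[
\psi(t)=(\sqrt t-1)^2,\qquad\cN(x,y)=(\psi(x),y).
\]
A \emph{program} is a sequence of maps $\Psi_1,\dots,\Psi_m$, each of which is either $\cN$ or an invertible rational affine map of $\R^2$, together with vectors $k_1,\dots,k_m\in\Q^2$. On the input $w=w_0$ it visits the points $w_j=\Psi_j(w_{j-1})$, and its \emph{value} is
\[
H(w)=\sum_{j=1}^m\langle k_j,w_j\rangle .
\]
The program is \emph{valid} if, for all inputs $|w|\le2$, the map $\cN$ is applied only to points with first coordinate in $[3.9,4.1]$.

The next lemma carries $\nabla H$ to the root by backpropagation. A related use of backpropagation, for quadratic programs, is made in \cite{fghs}. The key point here is that each map of a program is implemented by moves that preserve the diagonal $v=u$ exactly, so that no reaction masks the signal.

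\begin{lemma}\label{le:backprop}
For every valid program there is a moderate $C$ such that, for every rational $0<\delta\le1/C$, one can construct in polynomial time a chain with at least two players that admits, for each $|u|\le1$, a pair $(u,v)$ with
\[
|v-u-\delta\nabla H(u)|\le C\delta^2 .
\]
\end{lemma}

\begin{proof}
To each $\Psi_j$ we assign a number $c_j\in(0,1]$ and a block of moves $(u',v')\mapsto(u,v)$ such that the deviations $d'=v'-u'$ and $d=v-u$ satisfy
\begin{equation}\label{eq:block}
u=\Psi_j^{-1}(u')+O(|d'|),\qquad d=c_j\,D\Psi_j(u)^\top d'+O(|d'|^2).
\end{equation}

If $\Psi_j(x)=Ax+a$, let $c_j=1/(1+\tr A^\top A)$. Apply (II) with $g=-a$, then (III) with $A$ and $c_j$, and then (I) with $g(x)=x-c_jA^\top(Ax+a)$. The last move is allowed since $I-c_jA^\top A\succeq0$. Then \eqref{eq:block} holds without error terms.

If $\Psi_j=\cN$, let $c_j=1$. Apply (II) with $g(x)=(2\sqrt{x^{(1)}}+1)\be$ and then (I) with $g(x)=(2\sqrt{x^{(1)}}-1)\be$. The second coordinates do not change. In the first coordinates, for which we drop the superscript,
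\[
u=u'+2\sqrt{v'}+1,\qquad v=v'+2\sqrt u-1 .
\]
The first equation says $u+d'=(\sqrt{v'}+1)^2$, so $v'=\psi(u+d')$. The second says $d=v'-\psi(u)$. With $\psi^{-1}(t)=(\sqrt t+1)^2$, we obtain the exact identities
\[
u=\psi^{-1}(u'+d')-d',\qquad d=\psi(u+d')-\psi(u).
\]
They give \eqref{eq:block} with absolute constants whenever $u'\in[0.9,1.1]$ and $|d'|\le0.1$. In this range both arguments of square roots lie in $[\frac12,5]$. Note that $\psi([3.9,4.1])\subset[0.95,1.06]$.

Put $\delta_j=\delta/(c_1\cdots c_j)$, so that $\delta_0=\delta$ and $c_j\delta_j=\delta_{j-1}$. Let $T$ start with the move $(u,v)\mapsto(u,v+u)$. Then, for $j=m,\dots,1$, add the constant $\delta_jk_j$ to $v$ by a move of type (I), and apply block $j$.

Fix $|w|\le2$ and follow the orbit of $(w_m,0)$, whose first step leads to $(w_m,w_m)$. Define
\[
y_m=0,\qquad y_{j-1}=D\Psi_j(w_{j-1})^\top(y_j+k_j).
\]
By the chain rule, $y_0=\nabla H(w)$. We claim that after block $j$,
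\begin{equation}\label{eq:track}
|u-w_{j-1}|\le C\delta,\qquad|d-\delta_{j-1}y_{j-1}|\le C\delta^2 .
\end{equation}
This follows from three linear recursions of length $m$ with moderate coefficients. As long as the orbit is in the range where \eqref{eq:block} holds, a block multiplies $|d|$ by at most a moderate factor, so $|d|\le C_1\delta$ throughout. Next, by the first part of \eqref{eq:block}, a block multiplies the error in $u$ by at most a moderate factor and adds $O(C_1\delta)$. So this error is at most $C_2\delta$. Finally, by the second part of \eqref{eq:block}, a block multiplies the error in $d$ by at most a moderate factor and adds $O((C_1^2+C_1C_2)\delta^2)$. The numbers $C_1,C_2$ are moderate and independent of $\delta$. For $\delta\le1/C$, the first two bounds keep the orbit in the required range, by induction. This proves \eqref{eq:track}.

Apply Lemma~\ref{le:moves} with $\theta=\delta^2$ and a moderate bound $B$ on these orbits. The chain admits pairs $(\tilde u(w),\tilde v(w))$, continuous in $w$ for $|w|\le2$, with
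\[
|\tilde u(w)-w|\le C\delta\le1,\qquad|\tilde v(w)-\tilde u(w)-\delta\nabla H(w)|\le C\delta^2 .
\]
Given $|u|\le1$, the map $w\mapsto u+w-\tilde u(w)$ sends the disk of radius $2$ into itself. By Brouwer's theorem, $\tilde u(w)=u$ for some $w$. Since $|w-u|\le C\delta$ and $\nabla H$ has a moderate Lipschitz constant, $v=\tilde v(w)$ is as required.
\end{proof}

\begin{lemma}\label{le:cos}
For $h$ and $\theta$ as in Theorem~\ref{th:chain}, one can construct in polynomial time a valid program whose value satisfies $|\nabla H-\nabla h|\le\theta$ on the disk of radius $2$.
\end{lemma}

\begin{proof}
We first allow the shear $\cS(x,y)=(x,y+x^2)$ in place of $\cN$. Its inverse is its conjugate by $(x,y)\mapsto(x,-y)$. For rational $\beta\ne0$, consider the H\'enon map
\[
Q_\beta(x,y)=(2x^2-1+\beta y,\;x).
\]
It is obtained by applying $(x,y)\mapsto(x,(\beta y-1)/2)$, then $\cS$, and then $(x,y)\mapsto(2y,x)$. So both $Q_\beta$ and $Q_\beta^{-1}$ are available.

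For each term $a\cos\ell$ of $h$ in turn, proceed as follows. Apply the invertible affine map $w\mapsto(2^{-J}\ell(w),w^{(2)})$, followed by $J$ copies of $Q_\beta$. Attach the vector $k=a\be$ to the point reached. Then apply the inverse maps in reverse order, which restores $w$. All other vectors $k$ are zero.

For $\beta=0$, the first coordinate evolves as $\sin t,\,-\cos2t,\,\cos4t,\dots$. After $J\ge2$ steps it equals
\[
\cos\big(2^J\arcsin(2^{-J}\ell(w))\big).
\]
The gradient of this function is within $C4^{-J}$ of the gradient of $\cos\ell(w)$. Choose $J$ polynomially large and then $\beta>0$ sufficiently small. By Lemma~\ref{le:perturb}, applied to each forward pass, the gradient of the value is within $\theta/2$ of $\nabla h$. All visited points are moderate.

It remains to replace $\cS$. Define the invertible affine maps
\begin{align*}
B_\eta(x,y)&=(4+\eta x+\eta^2y/16,\;x),\\
A_\eta(s,x)&=\big(x,\;32\eta^{-2}(s-1-\eta x/2)\big).
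\end{align*}
We have $\psi(4+t)=1+t/2+t^2/32+R(t)$ with $R(t)=O(|t|^3)$ and $R'(t)=O(t^2)$. Hence
\[
A_\eta\cN B_\eta(x,y)=\Big(x,\;y+(x+\eta y/16)^2+32\eta^{-2}R(\eta x+\eta^2y/16)\Big).
\]
On a disk of moderate radius, this map and its derivative differ from those of $\cS$ by at most $C\eta$. Substitute it for every copy of $\cS$, with $\eta$ sufficiently small. By Lemma~\ref{le:perturb}, the gradient of the value changes by at most $\theta/2$. The map $\cN$ is applied only to points with first coordinate within $C\eta$ of $4$, so the program is valid.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:chain}]
Apply Lemma~\ref{le:cos} with $\theta/3$. Then apply Lemma~\ref{le:backprop}, with $\delta$ so small that its error is at most $\delta\theta/3$. Finally, choose $\eps$ so that the error in Lemma~\ref{le:stable} is at most $\delta\theta/3$.
\end{proof}

\section{Nash equilibria on paths with one non-zero-sum edge}\label{se:main}

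A chain only produces gradient fields. We join two chains in such a way that the leading terms of their responses cancel and the two gradients combine to an arbitrary sparse trigonometric field.

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Hardness.} Let $F$ and $\eps_0$ be given by Theorem~\ref{th:trig}, and let $D=\diag(1,2)$. Both coordinates of $\omega_j$ are nonzero, so $\omega_j$ and $D^2\omega_j$ are linearly independent. Write $c_j=\alpha_j\omega_j-\beta_jD^2\omega_j$ and put
\[
h_1(u)=-\sum_j\alpha_j\cos\ell_j(u),\qquad h_2(u)=-\sum_j\beta_j\cos\ell_j(Du).
\]
Then
\begin{equation}\label{eq:split}
F(u)=\nabla h_1(u)-D\,(\nabla h_2)(D^{-1}u).
\end{equation}
Apply Theorem~\ref{th:chain} to $h_1$ and $h_2$, with $\theta=\eps_0/12$ and a common $\delta$. Let $\eps$ be the minimum of $\delta\eps_0/2$ and the two resulting tolerances. Denote the positions of the two roots by $v_1$ and $v_2$.

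Join both roots to one further qubit, the \emph{center}. The resulting graph is a path. Let $u$ consist of the first two Bloch coordinates of the center, so that $u$ ranges over the unit disk. The two new edges pay as follows:
\[
\begin{array}{c|c|c}
\text{edge}&\text{to the center}&\text{to the root}\\\hline
\text{first}&-\langle u,v_1\rangle&\langle u,v_1\rangle\\
\text{second}&\langle u,Dv_2\rangle&\langle D^{-1}u,v_2\rangle
\end{array}
\]
All edges of the game are zero-sum except the second of these. The total payoff is
\[
2u^{(1)}v_2^{(1)}+\tfrac52u^{(2)}v_2^{(2)},
\]
so the rank is at most two.

Consider an $\eps$-Nash equilibrium. The two chains are then in $\eps$-Nash equilibrium for the inputs $u$ and $D^{-1}u$, both of norm at most one. Theorem~\ref{th:chain} and \eqref{eq:split} give
\[
|v_1-Dv_2-\delta F(u)|\le3\delta\theta .
\]
The gain of the center is at most $\eps$, and it equals
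\[
\langle v_1-Dv_2,u\rangle+|v_1-Dv_2|\ \ge\ \delta\,(\gap_F(u)-6\theta).
\]
Hence $\gap_F(u)\le\eps/\delta+6\theta\le\eps_0$. The point $u$ is rational, so it yields a solution of the \textsc{End-of-Line} instance.

\emph{Membership.} Let $f_i(\xi)$ be the gradient of $p_i$ with respect to the Bloch vector $\xi_i$, and let $\Pi(y)=\max(1,|y|^2)^{-1/2}\,y$ be the projection onto the unit ball. Consider the self-map $\xi\mapsto\xi'$ of $[-1,1]^{3N}$ given by $\xi_i'=\Pi(\xi_i+f_i(\xi))$. For all $|y|\le1$,
\[
\langle\xi_i+f_i(\xi)-\xi_i',\,y-\xi_i'\rangle\le0 .
\]
So all gains at $\xi'$ are at most $C|\xi'-\xi|$. Replace $t\mapsto\max(1,t)^{-1/2}$ by a sufficiently close nonnegative minorant that is piecewise linear on a dyadic grid, with rounded values at the grid points. The modified map is computable in polynomial time, has a moderate Lipschitz constant, and takes values in the product of the balls. Finding an approximate fixed point of it is in PPAD. For a sufficiently small tolerance, the image of this point is an $\eps$-Nash equilibrium.
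\end{proof}

\begin{remark}
It is essential that $\eps$ is given in binary. If the edge payoffs lie in $[-1,1]$, then rounding an equilibrium to an $O(\eps)$-net of the ball gives an $\eps$-Nash equilibrium. Dynamic programming along the path, as in \cite{kls}, then finds one in time polynomial in the input size and $1/\eps$.
\end{remark}

\begin{remark}
The map $X\mapsto(2X_{12},\,2X_{13},\,2X_{11}-1)$ sends the real $3\times3$ density matrices of rank one onto the unit sphere. Hence it sends all real $3\times3$ density matrices onto the unit ball. Using it in place of the Bloch vector shows that the hardness statement also holds for real symmetric strategies of order three.
\end{remark}

\section{Conclusion}

For $\eps$ given in binary, the tractability of zero-sum semidefinite network games extends to rank one and, unless PPAD is solvable in polynomial time, to no higher rank. Hardness appears with a single non-zero-sum edge on a path of qubits, where the classical counterpart is easy. The construction uses all three Bloch coordinates: two carry the computation and the third supplies curvature. We leave open the complexity on paths whose players choose real symmetric $2\times2$ density matrices.

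\end{document}
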